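\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbox}{\hfill $\Box$}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\vone}{\bm{1}}
\newcommand{\vq}{\bm{q}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\rvr}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator*{\avg}{avg}

\title{Risk Variance Penalization by Pairing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

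\begin{document}
\maketitle

\begin{abstract}
The link between risk extrapolation and Risk Variance Penalization (RVP) is an exact expansion: with high probability, the worst reweighting of the training risks equals their mean plus a multiple of their standard deviation. \citet[Theorem~3]{xie} derive it from two concentration theorems. This article gives a proof that needs only the inequalities of Cauchy--Schwarz, Jensen and Markov, applied to pairs of domains. The proof improves the probability bound and removes the condition on the sample size within domains. We then consider the version that is uniform over models, their Theorem~4. A counterexample shows that it is false as stated when the domains are random. Finally, one self-contained argument proves it at the stated rate for fixed domains, and at a corrected rate for random domains.
\end{abstract}

\section{Introduction}

A predictor trained on data from a few domains is often used in a domain that it has never seen. One way to prepare for this is to ask for similar risks in all training domains. \citet{krueger} propose two such objectives. Minimax risk extrapolation (MM-REx) takes the worst affine combination of the training risks, where negative weights are allowed down to a given floor. Variance risk extrapolation (V-REx) penalizes the variance of these risks.

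\citet{xie} relate the two objectives through Risk Variance Penalization (RVP), which penalizes the standard deviation. Their main theorem (Theorem~3) says that MM-REx, restricted to a ball whose radius does not depend on the data, coincides with RVP with high probability. Their Theorem~4 asserts the same for a whole class of models at once. Both statements reduce to a lower bound on the spread of the empirical risks. For one model, they first bound the spread of the population risks, and then show that sampling within the domains changes it only slightly. Each step calls on a concentration theorem, and the second step requires many data points in every domain.

This article starts from the fact that sampling noise does not have to be controlled. By Jensen's inequality, it can only increase the expected squared difference between the risks of two domains. The sample variance is an average of such squared differences, and disjoint pairs of domains are independent. Hence a single Chernoff bound proves the main theorem in a stronger form. The whole proof is in Sections~\ref{app:prop} and~\ref{app:main}, and no concentration theorem is quoted.

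The uniform statement cannot be proved as printed. It treats $m$ points from each of $n$ random domains as $nm$ independent observations, and we give a counterexample. We prove the two natural repairs: keep the domains random and replace $nm$ by $n$, or keep $nm$ and fix the domains. This proof is also elementary. It applies a union bound at each level of the squared differences and integrates over the level.

\section{Related Works}

{\bf Variance expansion}
For independent data points and nonnegative weights, the exact expansion of a $\chi^2$-robust risk is due to \citet{duchi}. \citet{xie} carry it over to domains and signed weights, and theirs is the only earlier proof in this setting that we know. Our Proposition~\ref{prop:det} is the Cauchy--Schwarz calculation of these two papers, with a factor $n/(n-1)$ retained. For one model, \citet{xie} use the inequality of \citet{maurer} for the sample standard deviation, which rests on the entropy method, and the concentration of the norm of a sub-Gaussian vector. For a class of models, they use Talagrand's inequality and a second-moment bound of \citet{duchi} built on the localization theory of \citet{srebro}.

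\medskip\noindent
{\bf U-statistics}
Writing a U-statistic as an average of sums of independent terms, and passing exponential moments through the average, is the method of \citet[Section~5]{hoeffding}. Its use for variance estimates is well known, see \citet{peel} and the survey of \citet{pitcan}. Our contribution is to apply it directly to the noisy risks, so that the two levels of sampling are handled in one step.

\medskip\noindent
{\bf Uniform deviations}
Our uniform proof combines known ideas, each of which is proved here in the form we need. The ghost sample, and the integration of relative deviation bounds over level sets, are classical \citep{vapnik}; see \citet{cortes} for versions with a margin. Bounding shattered sets by the worst-case Rademacher complexity follows \citet{srebro}. The halving argument that completes partial binary words is due to \citet{alon}, and \citet{aiyer} apply it to thresholded real-valued classes. \citet{dwork} use a relative deviation bound for partial concepts to generalize over random domains.

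\section{Preliminaries}\label{sec:prelim}

We use the model of \citet{xie}. The training domains $e_1,\ldots,e_n$ are drawn independently from a meta distribution $Q$. Given the domains, all data points are independent, and domain $e_i$ supplies $m_{e_i}\geq1$ points $z_{i1},z_{i2},\ldots$ with distribution $P^{e_i}$. Let $m=\min_i m_{e_i}$. A model $h\in\cH$ has the loss $f(z)=\ell(h(x),y)\in[0,M]$ at $z=(x,y)$, and $\cF$ is the class of these functions. We write $\mu f=\int f\,d\mu$ and let $\mu_i$ be the empirical distribution of the data from $e_i$. The population risk, its variance over domains, and the empirical risks are
\[
\rr(h,e)=P^ef,\qquad \sigma_\rr^2=\Var_{e\sim Q}[\rr(h,e)],\qquad
\hat\rvr_n(h)=(\mu_1f,\ldots,\mu_nf)^\T .
\]
Further, $\sigma^2_{f,e}$ is the variance of $f$ under $P^e$, and $\E[\sigma^2_{f,e}]$ is its mean under $Q$. For $\bm x\in\R^n$ with mean $\bar x$, let $s_n^2(\bm x)=\frac1n\sum_i(x_i-\bar x)^2$.

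For $\alpha,\rho\geq0$, the robust region is
\[
\cQ_n(\alpha,\rho)=\big\{\vq\in\R^n:\ \min_i q_i\geq-\alpha,\ \ \vone^\T\vq=1,\ \ \|n\vq-\vone\|_2^2\leq\rho\big\}.
\]
Given $0<\varepsilon<1$, set $\rho'_-=n(n\alpha+1)^2(1-\varepsilon)^2\sigma_\rr^2/M^2$. The expansion under study is
\begin{equation}\label{eq:exp}
\max_{\vq\in\cQ_n(\alpha,\rho'_-)}\vq^\T\hat\rvr_n(h)
=\frac1n\vone^\T\hat\rvr_n(h)+\sqrt{\frac{\rho'_-}{n}}\,s_n(\hat\rvr_n(h)).
\end{equation}
It always holds for $n=1$, so we assume $n\geq2$.

Theorem~3 of \citet{xie} fixes $h$ and assumes $\alpha>0$, $m\sigma_\rr^2>16M^2$ and $4M/\sqrt{m\sigma_\rr^2}<\varepsilon<1$. It states that (\ref{eq:exp}) fails with probability at most
\begin{equation}\label{eq:old3}
\exp\Big(-\frac{n\varepsilon^2\sigma_\rr^2}{8M^2}\Big)
+\exp\Big(-n\Big(\frac{\varepsilon\sqrt{m\sigma_\rr^2}}{2M}-2\Big)^2\Big).
\end{equation}
Their Theorem~4 involves the worst-case Rademacher complexity
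\[
\Re_N^{sup}(\cF)=\sup_{z_1,\ldots,z_N}\E\sup_{f\in\cF}\Big|\frac1N\sum_{l=1}^N\epsilon_lf(z_l)\Big|,
\]
where the $\epsilon_l$ are independent uniform signs. It asserts that, for a universal constant $C$, the expansion holds for all $f\in\cF$ with probability at least $1-4e^{-t}$, provided that $1-\sqrt2/2<\varepsilon<1$ and
\begin{equation}\label{eq:old4}
\begin{split}
&\Big(\frac12-(1-\varepsilon)^2\Big)\sigma_\rr^2-\frac12\E[\sigma_{f,e}^2]\\
&\qquad\geq C\Big[\Re_{nm}^{sup}(\cF)^2\log^3(nm)+\frac{M^2}{nm}(t+\log\log nm)+M\sqrt{\frac{t}{2nm}}\Big].
\end{split}
\end{equation}
(The parameter $\alpha$ is printed as $\lambda$ in that statement.) As usual, suprema over $\cF$ are assumed measurable, which holds for instance when $\cF$ is countable.

\section{Equivalence by Pairing}

In this section, we reduce (\ref{eq:exp}) to a lower bound on the unbiased sample variance. We then state the result for one model and the results for a class of models. All proofs are in the Appendix.

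\subsection{Connect the expansion to pairs of domains}

\begin{proposition}\label{prop:det}
Let the data and $h$ be given, and put $V=\frac{n}{n-1}s_n^2(\hat\rvr_n(h))$. If $V\geq(1-\varepsilon)^2\sigma_\rr^2$, then (\ref{eq:exp}) holds for every $\alpha\geq0$.
\end{proposition}

The factor $n/(n-1)$ is available because no risk can lie more than $(n-1)M/n$ below the mean. It is useful because $2V$ is exactly the average of $(\mu_if-\mu_jf)^2$ over all pairs $i\neq j$. Thus no bias term will appear.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Fix $h\in\cH$ and $0<\varepsilon<1$. For any sample sizes $m_e\geq1$, the expansion (\ref{eq:exp}) holds for all $\alpha\geq0$, except on an event of probability at most
\begin{equation}\label{eq:new3}
\exp\Big(-\Big\lfloor\frac n2\Big\rfloor\frac{\varepsilon^2(2-\varepsilon)^2\sigma_\rr^2}{M^2}\Big)
\leq\exp\Big(-\frac{n\varepsilon^2\sigma_\rr^2}{3M^2}\Big).
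\end{equation}
\end{theorem}

The right side of (\ref{eq:new3}) is at most the first term of (\ref{eq:old3}). Hence Theorem~\ref{thm:main} contains Theorem~3 of \citet{xie}, with the same radius $\rho'_-$. The second term of (\ref{eq:old3}) and the lower bounds on $m$ and $\varepsilon$ are not needed. In particular, one data point per domain is enough.

\subsection{Uniform equivalence}

If $\cF$ is finite, the right side of (\ref{eq:old4}) tends to zero as $m\to\infty$. So the condition promises arbitrarily high confidence from a fixed number of domains. However, more data from the same domains cannot make up for an unlucky draw of the domains.

\begin{proposition}\label{prop:counter}
Let $n=18$, $M=1$, $\varepsilon=1/2$ and $\alpha\geq0$. There exist $Q$, $(P^e)$ and a finite class $\cF$ with the following properties. For any $C,t>0$ and all sufficiently large $m$, every $f\in\cF$ satisfies (\ref{eq:old4}). Yet for every $m$, with probability at least $0.83$, the expansion (\ref{eq:exp}) fails for some $f\in\cF$.
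\end{proposition}

Since $4e^{-2}<0.83$, Theorem~4 of \citet{xie} is false for random domains, whatever the constant. Its proof applies inequalities for independent samples to the pooled data, although points that share a random domain are dependent. The next result gives two valid statements. Let
\[
\Lambda_N(t)=\Re_N^{sup}(\cF)^2\log^3N+\frac{M^2t}{N}.
\]

\begin{theorem}\label{thm:uniform}
There is a universal constant $C_*$ for which the following holds. Let $t\geq1$. In each setting below, with probability at least $1-e^{-t}$, the expansion (\ref{eq:exp}) holds simultaneously for all $\alpha\geq0$ and all $(h,\varepsilon)\in\cH\times(0,1)$ that satisfy the displayed condition.
\begin{itemize}
\item[(i)] The domains are drawn independently from $Q$, and
\[
\Big(\frac45-(1-\varepsilon)^2\Big)\sigma_\rr^2\geq C_*\Lambda_n(t).
\]
\item[(ii)] The domains $e_1,\ldots,e_n$ are fixed, $Q$ is their empirical distribution, and
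\[
\Big(\frac45-(1-\varepsilon)^2\Big)\sigma_\rr^2-\frac9{20}\E[\sigma_{f,e}^2]\geq C_*\Lambda_{nm}(t).
\]
\end{itemize}
\end{theorem}

For $t\geq1$ and $N\geq2$ we have $t+\log\log N\geq t/2$. So (\ref{eq:old4}) with $C=2C_*$ implies the condition in (ii), and it implies the condition in (i) once $nm$ is replaced by $n$. For $t<1$, the bound $1-4e^{-t}$ is negative. Therefore (ii) proves the printed statement in the fixed design, where the data points are independent. Part (i) is its replacement for random domains, and it has no term for the variance within domains.

\medskip\noindent
{\bf Discussions}
Once Jensen's inequality has disposed of the noise, one could also finish the proof for one model by applying the inequality of \citet{maurer} to the empirical risks. That route still depends on the entropy method. Pairing replaces it by two displayed lines. For a class of models, the gain comes from the identity $Y=\int_0^1\ind\{Y>u\}\,du$ for $Y\in[0,1]$. A union bound at level $u$ costs about $N\Re_N^{sup}(\cF)^2\log^2(N)/u$ in the exponent, and the integral over $u$ gives the third logarithm. No chaining, localization or Talagrand inequality is used, and the $\log\log$ term disappears.

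\section{Conclusions}

The high-probability expansion that links MM-REx to RVP follows from a Chernoff bound on pairs of domains, and it holds for any amount of data per domain. Its uniform version is false at the rate $nm$ when the domains are random. An elementary argument proves it at the rate $n$ for random domains and at the rate $nm$ for fixed domains.

\section{Appendix}

After dividing the loss by $M$, we may take $M=1$. We write $X_i=\mu_if\in[0,1]$ for the empirical risks, $\bar X$ for their mean, and $s=s_n(\hat\rvr_n(h))$. The symbol $\avg$ denotes a uniform average over a finite set.

\subsection{Proof of Proposition \ref{prop:det}}\label{app:prop}

If $s=0$, both sides of (\ref{eq:exp}) equal $\bar X$. Suppose $s>0$. Put $\theta=(1-\varepsilon)\sigma_\rr$ and $\lambda=\sqrt{\rho'_-/n}=(n\alpha+1)\theta$. By Cauchy--Schwarz, every $\vq\in\cQ_n(\alpha,\rho'_-)$ satisfies
\[
\sum_iq_iX_i=\bar X+\frac1n\sum_i(nq_i-1)(X_i-\bar X)\leq\bar X+\lambda s.
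\]
The weights defined by $nq_i=1+\lambda(X_i-\bar X)/s$ give the value $\bar X+\lambda s$. They sum to one and have $\|n\vq-\vone\|_2^2=n\lambda^2=\rho'_-$. Moreover $\bar X-X_i=\frac1n\sum_{j\neq i}(X_j-X_i)\leq\frac{n-1}n$ and $\theta\leq\sqrt V$, so
\[
\theta(\bar X-X_i)\leq\frac{n-1}{n}\sqrt V\leq s.
\]
Hence $nq_i\geq1-(n\alpha+1)=-n\alpha$, and these weights belong to $\cQ_n(\alpha,\rho'_-)$.
\bbox

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The $X_i$ are independent, and the mean of $X_i$ given the domains is $\rr(h,e_i)$. For $i\neq j$, Jensen's inequality gives
\begin{equation}\label{eq:noise}
\E(X_i-X_j)^2\geq\E\big(\rr(h,e_i)-\rr(h,e_j)\big)^2=2\sigma_\rr^2 .
\end{equation}
Let $k=\lfloor n/2\rfloor$, and let $\pi$ range over all collections of $k$ disjoint pairs from $\{1,\ldots,n\}$. Every pair occurs in equally many collections, and $\sum_{i<j}(X_i-X_j)^2=n^2s^2=\binom n2\,2V$. Therefore
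\begin{equation}\label{eq:pair}
2kV=\avg_\pi S_\pi,\qquad\text{where}\quad S_\pi=\sum_{\{i,j\}\in\pi}(X_i-X_j)^2 .
\end{equation}

Put $\delta=1-(1-\varepsilon)^2=\varepsilon(2-\varepsilon)\in(0,1)$. For $y\in[0,1]$ we have $e^{-\delta y}\leq1-\delta y+\delta^2y^2/2\leq1-(\delta-\delta^2/2)y$. The $k$ terms of $S_\pi$ are independent and lie in $[0,1]$. So convexity and (\ref{eq:noise}) give
\[
\E e^{-2k\delta V}\leq\avg_\pi\E e^{-\delta S_\pi}\leq\exp\big(-2k\sigma_\rr^2(\delta-\delta^2/2)\big).
\]
By Markov's inequality,
\[
\sP\big(V<(1-\delta)\sigma_\rr^2\big)
\leq\exp\big(2k\sigma_\rr^2[\delta(1-\delta)-\delta+\delta^2/2]\big)=\exp(-k\delta^2\sigma_\rr^2).
\]
Outside this event, Proposition~\ref{prop:det} applies. The inequality in (\ref{eq:new3}) follows from $k\geq n/3$ and $\delta\geq\varepsilon$.
\bbox

\subsection{Proof of Proposition \ref{prop:counter}}

Let $Q$ be uniform on $[0,1)$, let $P^e$ be the point mass at $(x,y)=(e,0)$, and use the zero-one loss. Cut $[0,1)$ into $100$ equal intervals. Let $\cH$ consist of the indicators of all unions of exactly $50$ of them. Then $X_i=h(e_i)$, and every model has $\sigma_\rr^2=1/4$ and $\sigma_{f,e}^2=0$. The left side of (\ref{eq:old4}) equals $1/16$. Bounding the supremum by a sum gives $\Re_N^{sup}(\cF)\leq|\cF|/\sqrt N$, so the right side tends to zero as $m\to\infty$.

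With probability at least $1-17/100$, the interval containing $e_1$ contains none of $e_2,\ldots,e_{18}$. On this event some $h\in\cH$ has $\hat\rvr_n(h)=(0,1,\ldots,1)^\T$. For this model $\vq^\T\hat\rvr_n(h)=1-q_1$, so the left side of (\ref{eq:exp}) is at most $1+\alpha$. The right side equals
\[
\frac{17}{18}+\frac{18\alpha+1}{4}\cdot\frac{\sqrt{17}}{18}>\frac{17}{18}+\frac{18\alpha+1}{18}=1+\alpha .
\]
Hence the expansion fails.
\bbox

\subsection{Proof of Theorem \ref{thm:uniform}}

Call the difference of two probability measures a \emph{contrast}. For a contrast $\nu$ and $f\in\cF$, we have $(\nu f)^2\in[0,1]$. Fix $N\geq2$, and write
\[
R=\Re_N^{sup}(\cF),\qquad K=C_0NR^2\log^2N,\qquad L(u)=\min\{2N,K/u\},
\]
where $C_0$ is a sufficiently large universal constant. We first count level sets, and then integrate over the level.

\begin{lemma}\label{lem:count}
Let $\nu_1,\ldots,\nu_J$ be contrasts, with $J\leq2N$, and let $0<u<1$. There is a family $\cB$ of at most $e^{L(u)}$ subsets of $\{1,\ldots,J\}$ such that, for each $f\in\cF$, some $B\in\cB$ satisfies
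\[
\{j:(\nu_jf)^2>u\}\subseteq B\subseteq\{j:(\nu_jf)^2>0.9u\}.
\]
\end{lemma}

\noindent{\bf Proof}:
List the contrasts $\pm\nu_j$ as $\omega_1,\ldots,\omega_{2J}$. Assign to $f$ the word whose $i$-th letter is $1$ if $\omega_if>\sqrt u$, is $0$ if $\omega_if\leq\sqrt{0.9u}$, and is $*$ otherwise. The gap between the two thresholds is $\gamma\geq\sqrt u/20$. Let $\cW$ be the set of these words. A set $\cU$ of words \emph{shatters} a set $I$ of positions if every pattern in $\{0,1\}^I$ occurs in some word of $\cU$. Let $\tau(\cU)$ count the shattered sets. Every nonempty $\cU$ shatters the empty set.

\emph{Shattered sets are small.} Suppose $\cW$ shatters $I$, with $|I|=d\geq1$. Given real numbers $(c_i)_{i\in I}$, take one function whose pattern on $I$ is $(\ind\{c_i\geq0\})_i$ and one with the opposite pattern. Subtracting them shows that
\[
\gamma\sum_{i\in I}|c_i|\leq2\sup_f\Big|\sum_{i\in I}c_i\,\omega_if\Big| .
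\]
Let each $c_i$ be a sum of $p=\lceil N/d\rceil$ uniform signs, all independent. By H\"older's inequality, $\E|c_i|\geq(\E c_i^2)^{3/2}(\E c_i^4)^{-1/2}\geq\sqrt{p/3}$. The sum on the right consists of $dp\leq N+d\leq5N$ randomly signed contrasts. It therefore splits into at most ten sums $\pm\sum_l\epsilon_lP_lf$, each with at most $N$ terms and with probability measures $P_l$. Each of these satisfies $\E\sup_f|\sum_l\epsilon_lP_lf|\leq NR$. Indeed, by Jensen's inequality, this expectation does not decrease when $P_lf$ is replaced by $f(z_l)$ with $z_l\sim P_l$, or when further signed terms are added. Taking expectations gives $\gamma\sqrt{dN/3}\leq20NR$. Hence
\[
d\leq D:=1200NR^2/\gamma^2,\qquad\text{and so}\qquad\tau(\cW)\leq(4N+1)^D .
\]

\emph{The stars can be filled in few ways.} Let $\cU_{i,b}$ be the set of words in $\cU$ with letter $b$ at position $i$. A set $I$ shattered by $\cU_{i,0}$ or $\cU_{i,1}$ omits $i$ and is shattered by $\cU$. If both shatter $I$, then $\cU$ also shatters $I\cup\{i\}$. Thus
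\begin{equation}\label{eq:halve}
\tau(\cU_{i,0})+\tau(\cU_{i,1})\leq\tau(\cU).
\end{equation}
Read a word $w\in\cW$ from left to right, starting with $\cU=\cW$. At position $i$, guess the bit $b$ with the larger $\tau(\cU_{i,b})$, choosing $0$ in a tie. If $w_i\in\{b,*\}$, output $b$. Otherwise record a mistake, output $1-b$, and replace $\cU$ by $\cU_{i,1-b}$. The output is a binary word that agrees with $w$ except at the stars.

Throughout, $w\in\cU$, so $\tau(\cU)\geq1$. By (\ref{eq:halve}), each mistake at least halves $\tau(\cU)$. So there are at most $D\log_2(4N+1)$ mistakes. The positions of the mistakes determine the whole run. Hence, as $w$ varies, the number of outputs is at most
\[
(4N+1)^{D\log_2(4N+1)}\leq e^{K/u},
\]
by the choice of $C_0$. For each output, let $B$ be the set of $j$ such that the output has a $1$ at the position of $\nu_j$ or of $-\nu_j$. These sets satisfy the required inclusions. Their number is also at most $2^J\leq e^{2N}$.
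\bbox

\begin{lemma}\label{lem:moment}
Let $\nu_1,\ldots,\nu_k$ be independent random contrasts, with $k\leq N$, and let $S(f)=\sum_j(\nu_jf)^2$. Define
\[
Z^-(S)=\sup_f\big(0.8\,\E S(f)-S(f)\big),\qquad Z^+(S)=\sup_f\big(0.8\,S(f)-\E S(f)\big).
\]
Then $\E\exp(Z^\pm(S)/10)\leq\exp(2+K\log N)$.
\end{lemma}

\noindent{\bf Proof}:
Let $(\nu'_j)$ be an independent copy of $(\nu_j)$, with sum of squares $S'$. Put
\[
\Delta(u)=\sup_f\sum_{j=1}^k\Big(0.08\,\ind\{(\nu'_jf)^2>u\}-0.09\,\ind\{(\nu_jf)^2>0.9u\}\Big).
\]
Swapping $\nu_j$ and $\nu'_j$ according to independent fair coins does not change the law of $\Delta(u)$. Condition on the $2k$ contrasts before the swaps, and take $\cB$ from Lemma~\ref{lem:count}. After the swaps, $\Delta(u)\leq\max_{B\in\cB}\Delta_B$, where $\Delta_B$ counts $0.08$ for each member of $B$ that is now primed and $-0.09$ for each other member. The mean of $e^{\Delta_B}$ over the coins is a product of $k$ factors. A pair with no, one or two members in $B$ contributes
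\[
1,\qquad \tfrac12(e^{0.08}+e^{-0.09})<1,\qquad\text{or}\qquad e^{-0.01}<1,
\]
respectively. Summing over $\cB$ gives $\E e^{\Delta(u)}\leq e^{L(u)}$. By Jensen's inequality in $u$,
\[
\E\exp\int_0^1\big(\Delta(u)-L(u)\big)du\leq\int_0^1\E e^{\Delta(u)-L(u)}du\leq1 .
\]
For $y\in[0,1]$, we have $\int_0^1\ind\{y>u\}du=y$ and $\int_0^1\ind\{y>0.9u\}du\leq y/0.9$. So $\int_0^1\Delta\geq\frac1{10}\sup_f(0.8S'(f)-S(f))$. Splitting the integral at $1/N$ gives $\int_0^1L\leq2+K\log N$. Therefore
\[
\E\exp\Big(\frac1{10}\sup_f\big(0.8S'(f)-S(f)\big)\Big)\leq\exp(2+K\log N).
\]
By Jensen's inequality, we may move the expectation over $(\nu'_j)$ inside the supremum. This proves the bound for $Z^-$. Moving the expectation over $(\nu_j)$ instead proves it for $Z^+$.
\bbox

\medskip
Now let $\bar Z$ be a fixed convex combination of variables of the form $Z^\pm(S)$, which may depend on each other. By convexity, $\bar Z$ obeys the same moment bound. Markov's inequality shows that, for $t\geq1$ and with probability at least $1-e^{-t}$,
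\begin{equation}\label{eq:tail}
\bar Z\leq10(t+2+K\log N)\leq C_1N\Lambda_N(t),\qquad C_1=\max\{30,10C_0\}.
\end{equation}
We take $C_*=3C_1$.

\medskip\noindent
{\bf Random domains.}
Let $N=n$ and $k=\lfloor n/2\rfloor\geq n/3$. Each $S_\pi$ in (\ref{eq:pair}) is built from the $k$ independent contrasts $\mu_i-\mu_j$, $\{i,j\}\in\pi$. By (\ref{eq:noise}), $\E S_\pi(f)\geq2k\sigma_\rr^2$. Take $\bar Z=\avg_\pi Z^-(S_\pi)$. On the event (\ref{eq:tail}), every model satisfies
\[
V\geq0.8\,\sigma_\rr^2-\frac{\bar Z}{2k}\geq0.8\,\sigma_\rr^2-C_*\Lambda_n(t).
\]
Under the condition in (i), this is at least $(1-\varepsilon)^2\sigma_\rr^2$, and Proposition~\ref{prop:det} applies.

\medskip\noindent
{\bf Fixed domains.}
Let $N=nm$, $\bar P=\frac1n\sum_iP^{e_i}$, $r_i=P^{e_i}f$, $\bar r=\bar Pf$ and $a_i=r_i-\bar r$. Since $(X_i-\bar X)^2\geq2a_i(X_i-\bar X)-a_i^2$ and $\sum_ia_i=0$,
\begin{equation}\label{eq:lin}
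s^2\geq\frac1n\sum_i\big(2a_i(X_i-\bar r)-a_i^2\big)=\frac1n\sum_i\mu_i\big[(f-\bar r)^2-(f-r_i)^2\big].
\end{equation}
Let $A$ range over all ways of selecting $m$ sample indices from each domain, and put
\[
S_A(f)=\sum_{(i,l)\in A}\big(f(z_{il})-\bar r\big)^2,\qquad
T_A(f)=\sum_{(i,l)\in A}\big(f(z_{il})-r_i\big)^2 .
\]
Each sum is built from $N$ independent contrasts, namely the point mass at $z_{il}$ minus $\bar P$, or minus $P^{e_i}$. With $v=\E[\sigma_{f,e}^2]$, their means are $N(\sigma_\rr^2+v)$ and $Nv$. The right side of (\ref{eq:lin}) equals $\avg_A(S_A-T_A)/N$, and
\[
S_A\geq0.8N(\sigma_\rr^2+v)-Z^-(S_A),\qquad T_A\leq1.25\big(Nv+Z^+(T_A)\big).
\]
Take $\bar Z=\avg_A\big(\frac49Z^-(S_A)+\frac59Z^+(T_A)\big)$. On the event (\ref{eq:tail}), every model satisfies
\[
V\geq s^2\geq0.8\,\sigma_\rr^2-0.45\,v-\frac{9\bar Z}{4N}\geq0.8\,\sigma_\rr^2-0.45\,v-C_*\Lambda_{nm}(t).
\]
Under the condition in (ii), this is at least $(1-\varepsilon)^2\sigma_\rr^2$, and Proposition~\ref{prop:det} applies again.
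\bbox

\end{document}
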